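\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{\textsc{Theorem}}
\newtheorem{cor}{\textsc{Corollary}}
\newtheorem{defn}{\textsc{Definition}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Optimality in Sequential Assignment\\ with Capacity Constrained Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who cannot use transfers has $k$ identical positions for $n>k$ agents and can verify only $m<k$ of them. The agents arrive one at a time, with private types drawn independently from a common atomless distribution with full support on $[0,1]$. \citet{taori} proved that every aligned-sequential threshold mechanism is optimal among incentive compatible direct mechanisms. We prove this theorem by one induction, with no preliminary lemmas. The inductive step writes the payoff of an arbitrary incentive compatible rule as a convex combination of three terms. The case of equality gives the converse at all states reached with positive probability.
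\end{abstract}

\section{Introduction}

We consider a principal who fills $k$ identical positions from a stream of $n$ agents. Every agent wants a position, privately knows how much the principal would gain by giving her one, and must be answered on arrival. These gains are independent and identically distributed. There are no transfers, and the principal can check only $m<k$ reports. \citet{taori} introduced this problem and found its optimal mechanisms. While positions outnumber checks, the principal may accept the arriving agent unchecked, may accept her only on a verified report above a cutoff, or may randomise between these rules in any proportion. Once positions and checks are equal in number, the principal uses the cutoff rule.

For example, suppose a department has two scholarships, one check, and three applicants whose types are uniform on $[0,1]$. It can accept the first applicant unchecked and screen the second with cutoff $1/2$, keeping the third in reserve. This yields $\frac12+\frac58=\frac98$. Or it can screen the first applicant with cutoff $1/2$ and award whatever remains without checks. This yields $\frac12(\frac34+\frac12)+\frac12\cdot1=\frac98$ as well.

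The equality is easy to see if we count the rejections the principal can still afford, rather than the agents still to come. Screening draws on two resources, rejections and checks, and an unchecked acceptance spends neither. While positions outnumber checks, such an acceptance therefore earns the mean type and leaves the screening problem exactly as it was. This suggests a formula for the value. We confirm the formula, and the optimality of Taori's mechanisms with it, by the single inequality \eqref{eq:key}.

\section{Literature Review}

\citet{dlr} solved the sequential assignment problem with observable types. Our benchmark $W$ is the value of their problem for identical positions, and the cutoff recursion in Section~\ref{sec:cutoffs} is theirs. \citet{gm} treat private types when transfers are available. Allocation with verification in place of transfers was studied by \citet{bdl} for one object and costly checks, by \citet{ev} for one object and sequential arrivals, and by \citet{ek} for several objects and a limited number of checks in a static setting.

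The closest work is \citet{taori}, to which the model and the results below are due. The proof of the main theorem there (Theorem~2) has three stages. A lemma shows that the value is monotone in the number of checks. A type-by-type linear programme, which relies on that lemma, reduces the choice at each state to a one-parameter family of threshold rules. Finally, the derivative of the payoff in this parameter is shown to be negative when positions equal checks, and zero when positions exceed checks. The latter takes a joint induction on two statements that looks two arrivals ahead. One of those statements, when iterated, leads to our value formula \eqref{eq:value}.

Our contribution is the proof. We follow the standard method of guessing a value function and verifying it, and in our coordinates this needs none of the three stages. Summarising the incentive constraints by one number is also a familiar device: \citet{bdl} and \citet{ek} use the lowest probability of receiving an object, and \citet{taori} uses the highest probability of receiving one unchecked. We use the \emph{average} probability of receiving one unchecked. This gives an exact decomposition of the payoff of every rule, so the rule need not first be brought into threshold form.

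Section~\ref{sec:model} sets out the model, and Section~\ref{sec:main} proves the theorem and its converse. Section~\ref{sec:cutoffs}, which those proofs do not use, recovers the comparative statics of the cutoff. Section~\ref{sec:end} concludes.

\section{Model}\label{sec:model}

The model and the class of mechanisms are those of \citet{taori}. There are $k$ positions and $m$ perfect checks, and agents $1,\dots,n$ arrive in order, where $m<k<n$. Their types are independent copies of a random variable $T$ with mean $\mu$, whose distribution $F$ is atomless and has full support on $[0,1]$. Decisions are immediate and final. Each agent maximises her probability of receiving a position. The principal commits to a mechanism and maximises the expected sum of the recipients' types.

A \emph{state} $s=(i,k',m')$ lists the arriving agent, the number $k'\le n-i+1$ of unfilled positions, and the number $m'$ of unused checks. The initial state is $(1,k,m)$. A state is \emph{trivial} if $k'=0$, $k'=n-i+1$ or $m'=0$. At a trivial state the next $k'$ agents receive the positions unchecked, for an expected payoff of $k'\mu$.\footnote{Nothing is lost by this convention. If $k'=n-i+1$, accepting everyone is best because types are non-negative. If $m'=0$, then $p=0$ and \eqref{eq:ic} makes $q$ constant, so each position awarded is worth $\mu$ in expectation.}

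At each non-trivial state, a mechanism responds to the report $t$ in one of three ways. With probability $p(t|s)$ it checks the report and awards a position if the report is true. With probability $q(t|s)$ it awards a position unchecked. Otherwise it rejects the agent. Under truthful reporting, the next state is respectively
\[
(i+1,k'-1,m'-1),\qquad (i+1,k'-1,m'),\qquad (i+1,k',m').
\]
The functions $p,q$ are measurable and non-negative, with $p+q\le1$. A lie succeeds only when it goes unchecked, so incentive compatibility means
\begin{equation}\label{eq:ic}
p(t|s)+q(t|s)\ge q(t'|s)\qquad\text{for all }t,t'\in[0,1].
\end{equation}
From now on, a \emph{mechanism} is a pair $(p,q)$ that meets these conditions at every non-trivial state. As in \citet{taori}, we do not distinguish mechanisms that agree for $F$-almost every report.

\section{Optimal Mechanism}\label{sec:main}

Let $V(s)$ be the supremum, over all mechanisms, of the expected payoff from $s$ onwards. A mechanism is \emph{optimal from $s$} if it attains $V(s)$, and \emph{optimal} if it is optimal from the initial state. The cutoff at a non-trivial state is
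\[
c(s)=V(i+1,k',m')-V(i+1,k'-1,m'-1).
\]

\begin{defn}
A mechanism is \emph{aligned} at a non-trivial state $s=(i,k',m')$ if
\[
q(t|s)=\beta(s),\qquad
p(t|s)=\begin{cases}0,&t<c(s),\\ 1-\beta(s),&t>c(s),\end{cases}
\]
for some $\beta(s)\in[0,1]$, with $\beta(s)=0$ when $k'\le m'$. An \emph{aligned-sequential threshold mechanism} is one that is aligned at every non-trivial state.\footnote{Taori's definition does not specify $\beta(s)$ when $k'<m'$. This has no effect on the payoff, since these mechanisms never reach a non-trivial state with $k'<m'$ from a state with $k'\ge m'$.}
\end{defn}

These rules satisfy \eqref{eq:ic} because $q$ is constant. To each state we attach the coordinates
\[
d=(n-i+1)-k',\qquad j=\min\{k',m'\},\qquad u=k'-j.
\]
They count the affordable rejections, the positions covered by a check, and the uncovered positions. Their sum is the number of remaining agents, and a state is trivial exactly when $d=0$ or $j=0$. At a non-trivial state, each decision lowers exactly one coordinate by one:
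\begin{itemize}
\item a rejection lowers $d$;
\item a checked acceptance lowers $j$;
\item an unchecked acceptance lowers $u$ if $u\ge1$, and lowers $j$ if $u=0$.
\end{itemize}
Define $W(d,0)=0$, $W(0,j)=j\mu$ and, for $d,j\ge1$,
\begin{equation}\label{eq:W}
W(d,j)=\E\max\{W(d-1,j),\ T+W(d,j-1)\}.
\end{equation}
This is the backward induction for choosing $j$ out of $d+j$ agents whose types are observed on arrival, so $W(d,j)$ is the largest expected sum in that problem.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, every aligned-sequential threshold mechanism is optimal from every state. At a state $s$ with coordinates $(d,j,u)$,
\begin{equation}\label{eq:value}
V(s)=W(d,j)+u\mu .
\end{equation}
\end{thm}

The idea is as follows. If the agent is accepted unchecked with average probability $\beta$, then every type must be accepted with probability at least $\beta$. It is as if the principal accepted blindly with probability $\beta$ and screened with probability $1-\beta$. Neither branch can earn more than \eqref{eq:value}.

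\begin{proof}
We use induction on the number of remaining agents. At a trivial state every mechanism earns $k'\mu=W(d,j)+u\mu$. Let $s$ be non-trivial. By the induction hypothesis, the values after a rejection, a checked acceptance and an unchecked acceptance are $u\mu+A$, $u\mu+B$ and $u\mu+C$, where
\[
A=W(d-1,j),\qquad B=W(d,j-1),\qquad
C=\begin{cases}W(d,j)-\mu,&u\ge1,\\ B,&u=0.\end{cases}
\]
Thus $c(s)=A-B$. Also $\mu+C\le W(d,j)$: this is an equality if $u\ge1$, and it follows from \eqref{eq:W} if $u=0$.

Take any mechanism, and write $p=p(T|s)$, $q=q(T|s)$, $x=p+q$ and $\beta=\E q$. Averaging \eqref{eq:ic} over $t'$ gives $\beta\le x\le1$. The payoff from $s$, less $u\mu$, is at most
\begin{equation}\label{eq:key}
\begin{aligned}
&\E\bigl[(1-x)A+p\,(T+B)+q\,(T+C)\bigr]\\
&\qquad=\E\bigl[(1-x)A+(x-\beta)(T+B)\bigr]+\beta(\mu+C)\\
&\qquad\le(1-\beta)\,\E\max\{A,T+B\}+\beta\,W(d,j)\;=\;W(d,j).
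\end{aligned}
\end{equation}
The first two lines agree because both equal $\E[(1-x)A+x(T+B)]+\beta(C-B)$. The inequality holds because the weights $1-x$ and $x-\beta$ are non-negative and sum to $1-\beta$.

An aligned-sequential threshold mechanism attains the three continuation values, by the induction hypothesis. It has $x=\beta$ where $T+B<A$, it has $x=1$ where $T+B>A$, and it has $\beta=0$ unless $u\ge1$. So it gives equality in \eqref{eq:key} and earns the upper bound $W(d,j)+u\mu$.
\end{proof}

The case of equality gives the full characterisation (Theorem~1 and Corollary~1 in \citealp{taori}). We spell out the role of unreached states, at which the rule cannot affect the payoff.

\begin{cor}
In the same model, a mechanism is optimal if and only if it is aligned at every non-trivial state that it reaches with positive probability. It is optimal from every state if and only if it is an aligned-sequential threshold mechanism.
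\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, let a mechanism be optimal from a non-trivial state $s$. Then every bound in the preceding proof is tight. In particular, the mechanism is optimal from each successor of $s$ that has positive probability, so it is enough to show that it is aligned at $s$.

First, $c(s)=W(d-1,j)-W(d,j-1)>0$. Indeed, run an optimal rule for choosing $j-1$ out of $d+j-1$ observed types, and accept in addition the first agent it rejects. This chooses $j$ of the same agents and adds a type that is almost surely positive. By full support, $\Pr(T<c(s))>0$.

Equality in \eqref{eq:key} forces $x=1$ almost everywhere above $c(s)$ and $x=\beta$ almost everywhere below it. Applying \eqref{eq:ic} to one type with $x=\beta$ gives $q\le\beta$ for all reports. Since $\E q=\beta$, we have $q=\beta$ almost everywhere, and $p=x-q$ has the required form. Finally, if $u=0$, then $\mu+C=\E[T+B]<\E\max\{A,T+B\}=W(d,j)$, so equality also forces $\beta=0$.
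\end{proof}

\section{Properties of the Threshold Verification Mechanism}\label{sec:cutoffs}

By Theorem~\ref{thm:main}, the cutoff at a non-trivial state depends only on $d$ and $j$:
\[
c(s)=\gamma(d,j):=W(d-1,j)-W(d,j-1).
\]
It is therefore a complete-information cutoff, and the three comparative statics in Theorem~3 of \citet{taori} follow from the recursion of \citet{dlr}. We include the argument for completeness. Put $\gamma(0,j)=0$ and $\gamma(d,0)=1$ for $d,j\ge1$.

\begin{thm}
In the model of Section~\ref{sec:model}, $\gamma(d-1,j)<\gamma(d,j)<\gamma(d,j-1)$ for all $d,j\ge1$. Hence, among non-trivial states with $k'\ge m'$, the cutoff is strictly increasing in the number of remaining agents, and strictly decreasing in each of $k'$ and $m'$.
\end{thm}

\begin{proof}
Let $a=\gamma(d-1,j)$ and $b=\gamma(d,j-1)$. By \eqref{eq:W}, or by the boundary values when $d=1$ or $j=1$,
\begin{align*}
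W(d-1,j)-W(d-1,j-1)&=\E\max\{T,a\},\\
W(d,j-1)-W(d-1,j-1)&=\E\max\{T-b,0\}.
\end{align*}
Subtracting gives $\gamma(d,j)=\E[\max\{T,a\}-\max\{T-b,0\}]$. If $0\le a<b\le1$, the quantity in brackets is the point of $[a,b]$ nearest to $T$, so full support gives $a<\gamma(d,j)<b$.

Call $\gamma(0,N),\gamma(1,N-1),\dots,\gamma(N,0)$ row $N$. Every row starts at $0$ and ends at $1$, and row $1$ has no other entries. If row $N$ is strictly increasing, we have just shown that the successive interior entries of row $N+1$ lie strictly inside its successive gaps. So row $N+1$ is strictly increasing too, and the inequalities follow by induction. The last claim holds because, with $r$ agents remaining and $k'\ge m'$, the cutoff is $\gamma(r-k',m')$.
\end{proof}

\section{Conclusion}\label{sec:end}

With independent and identically distributed types, the principal's value is $W(n-k,m)+(k-m)\mu$. The principal does exactly as well as by filling $k-m$ positions blindly and then choosing $m$ of the other $n-k+m$ agents under complete information. The blind acceptances can be made at any time because they leave the arguments of $W$ unchanged. The proof of Theorem~\ref{thm:main} uses the incentive constraints only through their average over reports, and it uses neither full support nor the absence of atoms.

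\end{document}
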